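# A Sharp Comparison for the Weighted Angle Between Random Blades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exterior-algebraic analysis of adaptive cross approximation expresses each residual entry through a weighted inner product of two blades. The angle between such blades has been estimated with a model whose coordinates are independent. This model predicts a squared cosine of $e_k(\sigma^2)/e_k(\sigma)^2$, where $e_k$ is the elementary symmetric polynomial. The coordinates of a true blade are strongly dependent, and we ask how wrong the prediction can be. We prove that, for every dimension, grade, and spectrum, the mean squared cosine between two independent Gaussian blades lies between $1/16$ and $1$ times the prediction. Both constants are optimal, and we determine the ratio asymptotically. The main step shows that an expected ratio of two Gaussian Gram determinants is at least one quarter of the ratio of their expectations. As consequences, we characterize the spectra for which the residual angle can be neglected under random singular vectors, and we determine the mean squared volume cosine of randomized subspace iteration within a factor of four.

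## 1 Introduction

The singular values of a matrix determine its best low-rank approximation error. Methods that use only a few rows, columns, or random samples also depend on the relative position of the subspaces they select. Exterior algebra summarizes this position by a single angle. We study that angle for subspaces in random position, under the inner product defined by the singular values.

### 1.1 Blades and cross approximation

Let $A=U\Sigma V^\top\in\mathbb R^{n\times m}$ be a thin SVD with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. For $X=[x_1\cdots x_k]$ and $Y=[y_1\cdots y_k]$ in $\mathbb R^{r\times k}$, the blades $x=x_1\wedge\dots\wedge x_k$ and $y=y_1\wedge\dots\wedge y_k$ have weighted inner product and angle

$$
\langle x,y\rangle_\sigma=\det(X^\top\Sigma Y),\qquad 
\cos\angle_\sigma(x,y)=\frac{\langle x,y\rangle_\sigma}{\|x\|_\sigma\|y\|_\sigma}.
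$$

Adaptive cross approximation (ACA) [2] selects pivot tuples $I,J$ and leaves the residual $E=A-A(:,J)A(I,J)^{-1}A(I,:)$. Write $u_I,v_J$ for the blades of the selected rows. Loe, Huang, and Needell [1] showed that

$$
E_{ij}=\frac{\langle u_I\wedge u_i,\;v_J\wedge v_j\rangle_\sigma}{\det A(I,J)},
\qquad\text{so}\qquad
|E_{ij}|\le B_{ij}:=\frac{\|u_I\wedge u_i\|_\sigma\|v_J\wedge v_j\|_\sigma}{|\det A(I,J)|}. \tag{1}
$$

Their entrywise estimates pass through $B_{ij}$. The ratio $E_{ij}/B_{ij}$ is, up to sign, the cosine between the two residual blades.

### 1.2 The independent-coordinate model

To estimate this cosine, [1, Section 2.3.1] replaces the $\binom rk$ coordinates of a blade by independent Gaussians and replaces a random quotient by a quotient of means. With $\sigma_K=\prod_{i\in K}\sigma_i$ and $e_k(\sigma)=\sum_{|K|=k}\sigma_K$, the predicted squared cosine is

$$
h_k(\sigma)=\frac{e_k(\sigma^2)}{e_k(\sigma)^2}.
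$$

It is presented there as a heuristic, with numerical support for spectra that decay slowly enough. The quantity being modeled is

$$
c_k(\sigma)=\mathbb E\cos^2\angle_\sigma(x,y)
=\mathbb E\,\frac{\det(X^\top\Sigma Y)^2}{\det(X^\top\Sigma X)\det(Y^\top\Sigma Y)},
$$

where $X,Y\in\mathbb R^{r\times k}$ are independent standard Gaussian matrices.

A blade has only $k(r-k)+1$ degrees of freedom, and both quantities can be exponentially small in $k$. This raises the question of *how far $c_k/h_k$ can be from one*. We show that

$$
\frac1{16}<\frac{c_k(\sigma)}{h_k(\sigma)}\le1
$$

for all $r$, $k$, and $\sigma$, and that neither constant can be improved.

### 1.3 Related work

**Expected Gaussian projections.** Let $\Pi$ be the orthogonal projection onto the range of $\Sigma^{1/2}X$. Dereziński, Liang, Liao, and Mahoney [3] and Dereziński and Rebrova [4] give two-sided estimates for $\mathbb E\,\Pi$ when the stable rank $\sum_i\sigma_i/\sigma_1$ is sufficiently large relative to $k$. Their expressions resemble the exact formulas for determinantal sampling, and these are the closest precedents for our comparison. The blade angle depends on the expected $k\times k$ principal minors of $\Pi$, which $\mathbb E\,\Pi$ does not determine. Our bounds for these minors have no stable-rank hypothesis.

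**Randomized subspace approximation.** The standard Frobenius-norm bounds [5] were recently sharpened to minimax form by Epperly and Webber [6]. Individual principal angles are bounded in [7, 8], and Wang and Townsend [9] found the exact distribution of the largest one. A blade cosine is a product of $k$ principal cosines, so the losses in separate estimates multiply. We are not aware of an earlier two-sided estimate of its mean square with absolute constants for all spectra.

**Sampling designs and matrix integrals.** The weights $\sigma_K/e_k(\sigma)$ define rejective sampling, and the variance parameter in Section 2.5 is Hájek's [10]. The squared coordinates of a unit blade form a determinantal probability measure [11]. Bondesson, Traat, and Lundqvist [12] compare Pareto, Sampford, and rejective sampling through a one-dimensional integral and Laplace's method. Theorem 2.11 follows that pattern with a two-dimensional integral, and its correction is the square of the factor in Sampford's design [13].

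Reducing an inverse determinant to a small matrix integral is a standard duality technique [14]. Replacing a matrix by a multiple of the identity through rotational averaging also appears in [9].

### 1.4 Contributions and organization

The paper establishes four results.

1. Every mean squared coordinate of a normalized Gaussian blade exceeds one quarter of its model value. This gives a dimension-free inequality for ratios of Gram determinants.
2. The model never underestimates the mean squared cosine, and it overestimates it by a factor of less than $16$. The constants $4$ and $16$ are optimal.
3. An explicit formula gives $c_k/h_k$ asymptotically whenever a single variance parameter diverges.
4. For random singular vectors and fixed pivots, the cosine discarded in (1) stays bounded below in mean square at all ranks exactly when the spectrum has uniformly geometric decay. The comparison also applies to randomized subspace iteration with any amount of oversampling.

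Section 2 proves the comparison theorems, and Section 3 applies them to low-rank approximation. Section 4 treats explicit spectra and proves that the constants are sharp.

## 2 Geometry of random blades

### 2.1 Notation and preliminaries

Throughout, $1\le k<r$, and $K$ ranges over the $k$-element subsets of $[r]$. For a standard Gaussian $X\in\mathbb R^{r\times k}$, define

$$
\widehat x_K=\frac{\sigma_K^{1/2}\det X(K,:)}{\det(X^\top\Sigma X)^{1/2}},\qquad
p_K=\mathbb E\,\widehat x_K^2,\qquad
q_K=\frac{\sigma_K}{e_k(\sigma)}.
$$

Cauchy–Binet gives $\sum_K\widehat x_K^2=1$. Thus $p$ and $q$ are probability vectors, and neither changes when $\sigma$ is rescaled.

*Table 1. Recurring notation.*

| Symbol | Meaning |
|---|---|
| $\widehat x_K$ | Coordinate of the normalized blade |
| $p_K,\ q_K$ | True and model mean squared coordinates |
| $c_k,\ h_k$ | True and model mean squared cosines |
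| $D_\alpha$ | Diagonal matrix with diagonal $\alpha$ |
| $\mathbb I$ | Identity matrix |
| $\mathsf I_j,\ \mathsf K_j$ | Modified Bessel functions |

We use two classical tools. First, if $Y\in\mathbb R^{k\times2}$ is standard Gaussian and $k\ge2$, the unordered eigenvalues of $Y^\top Y$ have density [15, Corollary 3.2.19]

$$
\frac{|s-t|\,(st)^{(k-3)/2}}{8\,(k-2)!}\;e^{-(s+t)/2},\qquad s,t>0. \tag{2}
$$

Second, for $z>0$ and $j=0,1$, the functions

$$
\mathsf I_j(z)=\frac1\pi\int_0^\pi\cos(ju)\,e^{z\cos u}\,du,\qquad
\mathsf K_j(z)=\int_0^\infty\cosh(ju)\,e^{-z\cosh u}\,du
$$

satisfy $\mathsf I_0\mathsf K_1+\mathsf I_1\mathsf K_0=1/z$ [16, (10.28.2)]. Since $\mathsf I_1<\mathsf I_0$ and $\mathsf K_0<\mathsf K_1$,

$$
z\,\mathsf K_1(z)\,\mathsf I_0(z)>\tfrac12. \tag{3}
$$

The product expansion over the zeros of the Bessel function $J_0$ [16, (10.21.15)] supplies a summable sequence $\gamma_l>0$ such that

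$$
\mathsf I_0(2\sqrt y)=\sum_{j\ge0}\frac{y^j}{(j!)^2}=\prod_{l\ge1}(1+\gamma_ly). \tag{4}
$$

Lemma 2.1 reduces the problem to a comparison of $p$ and $q$. Lemmas 2.2–2.4 give the coordinate bound in Theorem 2.5. Lemmas 2.7 and 2.8 complete the cosine comparison in Theorem 2.9, and Theorem 2.11 gives its asymptotic form.

### 2.2 The mean squared cosine in coordinates

Although the blade coordinates are dependent, symmetry makes them uncorrelated.

**Lemma 2.1.** *If $K\ne L$, then $\mathbb E\,\widehat x_K\widehat x_L=0$. Moreover,*

$$
c_k=\sum_Kp_K^2,\qquad h_k=\sum_Kq_K^2.
$$

*Proof.* Choose $i\in K\setminus L$. Negating row $i$ of $X$ preserves the law of $X$ and negates $\widehat x_K\widehat x_L$, which proves the first claim. By Cauchy–Binet, $\cos\angle_\sigma(x,y)=\sum_K\widehat x_K\widehat y_K$. Squaring and using the independence of $x$ and $y$ gives the formula for $c_k$. The formula for $h_k$ is immediate. ∎

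### 2.3 A lower bound for every coordinate

Fix $K$, and put $\alpha=(1/\sigma_i)_{i\in K}$ and $\beta=(\sigma_i)_{i\notin K}$. Grouping the $k$-element sets $L$ by $j=|K\setminus L|$ gives

$$
\frac1{q_K}=\sum_L\frac{\sigma_L}{\sigma_K}=\sum_{j\ge0}e_j(\alpha)e_j(\beta). \tag{5}
$$

Let $\varepsilon_1,\dots,\varepsilon_r$ be independent exponential variables of mean one, and let $W$ be the Gram matrix of a $2\times2$ standard Gaussian matrix. Define

$$
\xi=\sum_{i\in K}\alpha_i\varepsilon_i,\qquad
\eta=\sum_{i\notin K}\beta_i\varepsilon_i,\qquad
\varphi(y)=\mathbb E\exp\!\left(-\tfrac y2\operatorname{tr}W^{-1}\right).
$$

The first step bounds $p_K$ through $\varphi$, which does not depend on $k$ or $r$.

**Lemma 2.2.** *We have $p_K\ge\mathbb E\,\varphi(\xi\eta)$.*

*Proof.* Write $G=X(K,:)$, $H=X(K^c,:)$, and $M=D_\beta^{1/2}HG^{-1}D_\alpha^{1/2}$. Then

$$
X^\top\Sigma X=G^\top D_\alpha^{-1/2}(\mathbb I+M^\top M)D_\alpha^{-1/2}G,
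$$

so $p_K=\mathbb E\det(\mathbb I+M^\top M)^{-1}$. Introduce independent standard Gaussian matrices $Y\in\mathbb R^{k\times2}$ and $Z\in\mathbb R^{(r-k)\times2}$. For fixed $M$,

$$
\det(\mathbb I+M^\top M)^{-1}=\mathbb E_Y\,e^{-\|MY\|_F^2/2}=\mathbb E_{Y,Z}\,e^{\mathrm i\operatorname{tr}(Z^\top MY)}.
$$

The last integrand is bounded, so we may integrate over $H$ first:

$$
p_K=\mathbb E\exp\!\left(-\tfrac12\big\|G^{-1}D_\alpha^{1/2}YZ^\top D_\beta^{1/2}\big\|_F^2\right). \tag{6}
$$

Consider the independent $2\times2$ matrices $P=Y^\top D_\alpha Y$ and $R=Z^\top D_\beta Z$. We claim that

$$
p_K=\mathbb E\,\Phi(P,R),\qquad
\Phi(P,R):=\mathbb E_W\exp\!\left(-\tfrac12\operatorname{tr}\big(W^{-1}P^{1/2}RP^{1/2}\big)\right). \tag{7}
$$

If $k\ge2$, write $D_\alpha^{1/2}Y=QP^{1/2}$ with $Q^\top Q=\mathbb I$. The squared norm in (6) equals

$$
\operatorname{tr}\big(Q^\top(GG^\top)^{-1}Q\;P^{1/2}RP^{1/2}\big).
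$$

Conditionally on $Y$ and $Z$, rotation invariance shows that $Q^\top(GG^\top)^{-1}Q$ has the law of the leading $2\times2$ block of $(GG^\top)^{-1}$. The inverse of that block is the Gram matrix of the first two rows of $G$ after projection onto the plane orthogonal to the other rows. It therefore has the law of $W$, which gives (7).

If $k=1$, the squared norm is $\operatorname{tr}(PR)/G^2$ and $P^{1/2}RP^{1/2}$ has rank at most one. For a unit vector $z$, the same projection argument shows that $z^\top W^{-1}z$ has the law of $G^{-2}$. Thus (7) holds in this case too.

Since the law of $W$ is invariant under orthogonal conjugation, $\Phi(P,R)$ depends only on the eigenvalues of $PR$. Hence $\Phi(P,R)=\Phi(R,P)$. The function is convex in $R$, being an average of exponentials of linear functions. By symmetry, it is also convex in $P$.

Let $O$ be the planar rotation by a right angle. The matrix $ORO^\top$ has the law of $R$, and $R+ORO^\top=(\operatorname{tr}R)\mathbb I$. The same statements hold for $P$. Applying convexity in each argument in turn gives

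$$
\mathbb E\,\Phi(P,R)\ \ge\ \mathbb E\,\Phi\!\left(P,\tfrac{\operatorname{tr}R}2\mathbb I\right)\ \ge\ \mathbb E\,\Phi\!\left(\tfrac{\operatorname{tr}P}2\mathbb I,\tfrac{\operatorname{tr}R}2\mathbb I\right).
$$

Finally, $(\tfrac12\operatorname{tr}P,\tfrac12\operatorname{tr}R)$ has the law of $(\xi,\eta)$, and $\Phi(\xi\mathbb I,\eta\mathbb I)=\varphi(\xi\eta)$. ∎

The constant $1/4$ comes from a scalar estimate.

**Lemma 2.3.** *For every $y>0$,*

$$
\varphi(y)>\frac1{4\,\mathsf I_0(2\sqrt y)}.
$$

*Proof.* By (2) with $k=2$, the variables $\omega=\operatorname{tr}W$ and $\Delta=\sqrt{\det W}$ have joint density $\frac12e^{-\omega/2}$ on $\omega>2\Delta>0$. Also $\operatorname{tr}W^{-1}=\omega/\Delta^2$. Integrate over $\omega$, and then substitute $z=2\sqrt y$ and $\Delta=\frac z2e^u$:

$$
\varphi(y)=\int_0^\infty\frac{e^{-\Delta-y/\Delta}}{1+y/\Delta^2}\,d\Delta
=\frac z2\int_0^\infty\frac{\cosh 2u}{\cosh u}\,e^{-z\cosh u}\,du.
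$$

Since $\cosh2u>\cosh^2u$ for $u>0$, we obtain $\varphi(y)>\frac z2\mathsf K_1(z)$. Now apply (3). ∎

A direct application of Jensen's inequality to $1/\mathsf I_0(2\sqrt{\xi\eta})$ would produce complete symmetric polynomials, which are larger than the elementary ones in (5). We avoid this loss by first building a random determinant from the Bessel zeros.

**Lemma 2.4.** *We have $\mathbb E\big[1/\mathsf I_0(2\sqrt{\xi\eta})\big]\ge q_K$.*

*Proof.* Fix $N$, and let $\gamma=(\gamma_1,\dots,\gamma_N)$ be the first $N$ numbers in (4). Let $\Gamma\in\mathbb C^{(r-k)\times N}$ and $\Gamma'\in\mathbb C^{N\times k}$ be independent standard complex Gaussian matrices, with entries of mean square one. Set

$$
F=D_\beta^{1/2}\,\Gamma\,D_\gamma^{1/2}\,\Gamma'\,D_\alpha^{1/2}.
$$

The determinant $\det(\mathbb I+F^*F)$ is the sum of the squared moduli of all minors of $F$. Distinct $j\times j$ minors of a Gaussian matrix are orthogonal in $L^2$, and each has mean square $j!$. Cauchy–Binet therefore gives

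$$
\mathbb E\det(\mathbb I+F^*F)=\sum_j(j!)^2e_j(\gamma)\,e_j(\alpha)e_j(\beta)\le\frac1{q_K}.
$$

The inequality uses (5) and the bound $e_j(\gamma)\le(j!)^{-2}$ from (4).

For an independent standard complex Gaussian vector $g$, we have $\det(\mathbb I+F^*F)^{-1}=\mathbb E_g\,e^{-\|Fg\|^2}$. A standard Gaussian matrix maps a fixed vector to its length times a standard Gaussian vector. Applying this fact twice shows that $\|Fg\|^2$ has the law of $\xi\zeta\eta$, where $\zeta=\sum_{l\le N}\gamma_l\varepsilon_l'$ is formed from new independent exponential variables. Integrating over $\zeta$ and then using Jensen's inequality,

$$
\mathbb E\prod_{l\le N}(1+\gamma_l\xi\eta)^{-1}
=\mathbb E\det(\mathbb I+F^*F)^{-1}
\ge\frac1{\mathbb E\det(\mathbb I+F^*F)}\ge q_K.
$$

Let $N\to\infty$, using (4) and bounded convergence. ∎

**Theorem 2.5.** *For every positive spectrum and every $K$,*

$$
p_K>\tfrac14\,q_K.
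$$

*Proof.* Lemmas 2.2–2.4 give

$$
p_K\ge\mathbb E\,\varphi(\xi\eta)>\tfrac14\,\mathbb E\big[1/\mathsf I_0(2\sqrt{\xi\eta})\big]\ge\tfrac14q_K.\qquad∎
$$

The theorem applies even to coordinates of exponentially small weight. It also has a coordinate-free form.

**Corollary 2.6.** *If $M\succeq0$ and $B\succ0$ are $r\times r$ matrices, then*

$$
\mathbb E\,\frac{\det(X^\top MX)}{\det(X^\top BX)}\ \ge\ \frac14\,\frac{\mathbb E\det(X^\top MX)}{\mathbb E\det(X^\top BX)}.
$$

*Proof.* By rotation invariance, assume $B=\Sigma$. Expand

$$
\det(X^\top MX)=\sum_{K,L}\det X(K,:)\det M(K,L)\det X(L,:).
$$

By Lemma 2.1, the expected ratio is $\sum_K\det M(K,K)\,p_K/\sigma_K$. The ratio of expectations is the same sum with $q_K$ in place of $p_K$. All principal minors of $M$ are nonnegative, so Theorem 2.5 applies term by term. ∎

### 2.4 The two-sided cosine bound

No bound of the form $p_K\le Cq_K$ holds with an absolute constant, as Section 4.1 will show. The upper bound on $c_k$ instead follows from an ordering of the coordinates. Put

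$$
a_i(s)=\frac1{1+\sigma_is},\qquad
T_K(s,t)=\sum_{\substack{i,j\in K\\ i\ne j}}a_i(s)a_j(t),
$$

where the sum is over ordered pairs.

**Lemma 2.7.** *If $k\ge2$, then*

$$
p_K=\frac{\sigma_K}8\int_0^\infty\!\!\int_0^\infty T_K(s,t)\,|s-t|\,(st)^{(k-3)/2}\prod_{l=1}^r\sqrt{a_l(s)a_l(t)}\;ds\,dt. \tag{8}
$$

*If $k=1$, then $p_{\{i\}}=\frac{\sigma_i}2\int_0^\infty a_i(s)\prod_l\sqrt{a_l(s)}\,ds$.*

*Proof.* Suppose $k\ge2$. Insert

$$
\det(X^\top\Sigma X)^{-1}=(2\pi)^{-k}\int_{\mathbb R^{k\times2}}e^{-\operatorname{tr}(Y^\top X^\top\Sigma XY)/2}\,dY
$$

into the definition of $p_K$, and apply Tonelli's theorem. Fix $Y$, and let $s,t$ be the eigenvalues of $Y^\top Y$. Right multiplication by an orthogonal matrix preserves both the law of $X$ and $\det X(K,:)^2$. We may thus assume $YY^\top=\operatorname{diag}(s,t,0,\dots,0)$.

The density of $X$ times the exponential equals $\prod_l\sqrt{a_l(s)a_l(t)}$ times a new Gaussian density. Under the new density the entries are independent and centered, and row $l$ has variances $(a_l(s),a_l(t),1,\dots,1)$. The mean of $\det X(K,:)^2$ is then the permanent of the corresponding variance matrix, namely $(k-2)!\,T_K(s,t)$.

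The image of $(2\pi)^{-k}dY$ in the variables $(s,t)$ is (2) without its exponential factor. This proves (8). For $k=1$, repeat the calculation with $D^{-1}=\frac12\int_0^\infty e^{-sD/2}ds$ and $D=X^\top\Sigma X$. ∎

Write index sets as increasing tuples, and order them componentwise. Smaller tuples correspond to larger singular values.

**Lemma 2.8.** *In this order, $p_K$ is nonincreasing and $p_K/q_K$ is nondecreasing. For every nonincreasing function $g$,*

$$
\sum_Kp_K\,g(K)\le\sum_Kq_K\,g(K). \tag{9}
$$

*Moreover, $p=q$ if and only if $\sigma_1=\sigma_r$.*

*Proof.* If $K\le L$, we can pass from $K$ to $L$ by raising one index at a time, beginning with the last. It suffices to consider $K=K_0\cup\{i\}$ as $i\notin K_0$ increases. For $k\ge2$,

$$
T_K(s,t)=T_{K_0}(s,t)+a_i(s)\sum_{l\in K_0}a_l(t)+a_i(t)\sum_{l\in K_0}a_l(s).
$$

The function $a_i$ is nondecreasing in $i$, whereas $\sigma_i$ and $\sigma_ia_i$ are nonincreasing. Hence $T_K$ is nondecreasing and $\sigma_KT_K$ is nonincreasing. The other factors in (8) do not depend on $K$, so both monotonicity claims follow. The formula for $k=1$ gives the same conclusions.

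The tuples form a distributive lattice under componentwise minimum and maximum, and

$$
q_{\min(K,L)}\,q_{\max(K,L)}=q_Kq_L.
$$

The FKG inequality [17] states that, for a probability vector on a finite distributive lattice satisfying this relation with $\ge$, any two nondecreasing functions have nonnegative covariance. Apply it to $p_K/q_K$ and $-g(K)$ to obtain (9).

If $\sigma_1>\sigma_r$, choose $K_0\subseteq\{2,\dots,r-1\}$ of size $k-1$. Replacing $i=1$ by $i=r$ strictly increases $p_K/q_K$, so $p\ne q$. If $\sigma_1=\sigma_r$, both vectors are uniform by symmetry. ∎

**Theorem 2.9.** *For every $1\le k<r$ and every positive spectrum,*

$$
\frac1{16}\,\frac{e_k(\sigma^2)}{e_k(\sigma)^2}\ <\ \mathbb E\cos^2\angle_\sigma(x,y)\ \le\ \frac{e_k(\sigma^2)}{e_k(\sigma)^2}.
$$

*Equality holds on the right if and only if all singular values are equal.*

*Proof.* The lower bound follows from Lemma 2.1 and Theorem 2.5. Taking $g(K)=p_K$ in (9) gives $c_k\le\sum_Kp_Kq_K$. Therefore

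$$
\sum_K(p_K-q_K)^2=c_k+h_k-2\sum_Kp_Kq_K\le h_k-c_k.
$$

Thus $c_k\le h_k$, with equality exactly when $p=q$. Lemma 2.8 identifies this case. ∎

Normalization moves mass from the leading coordinates toward the trailing ones, which lowers the mean squared cosine. Theorem 2.5 limits the effect, because every coordinate retains more than a quarter of its model mass.

### 2.5 The asymptotic correction factor

We next locate $c_k/h_k$ within $(1/16,1]$. Choose the unique $\tau,\tau'>0$ for which the numbers

$$
\lambda_i=\frac{\tau\sigma_i}{1+\tau\sigma_i},\qquad
\rho_i=\frac{\tau'\sigma_i^2}{1+\tau'\sigma_i^2}
$$

satisfy $\sum_i\lambda_i=\sum_i\rho_i=k$. Define

$$
\nu=\sum_i\lambda_i(1-\lambda_i),\qquad
d_K=\sum_{i\in K}(1-\lambda_i),\qquad
d=\sum_i\rho_i(1-\lambda_i).
$$

We need two standard estimates for Bernoulli sums.

**Lemma 2.10.** *Let $N$ be a sum of independent Bernoulli variables with integer mean $k$ and variance $\nu>0$. Then*

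$$
\mathbb P(N=k)\ge\frac3{4(1+4\sqrt\nu)}.
$$

*Along any sequence with $\nu\to\infty$, we have $\sqrt{2\pi\nu}\;\mathbb P(N=k)\to1$.*

*Proof.* An integer mean of such a sum is a mode [18]. By Chebyshev's inequality, at least $3/4$ of the mass lies within $2\sqrt\nu$ of $k$. This interval contains at most $1+4\sqrt\nu$ integers, which proves the bound.

For the limit, use Fourier inversion and substitute $\theta=z/\sqrt\nu$. The central limit theorem gives pointwise convergence of the integrand. The estimate $|\mathbb E e^{\mathrm i\theta N}|\le e^{-2\nu\theta^2/\pi^2}$ on $[-\pi,\pi]$ permits dominated convergence. ∎

**Theorem 2.11.** *Along any sequence of triples $(r,k,\sigma)$ with $\nu\to\infty$,*

$$
\frac{p_K}{q_K}=(1+o(1))\left(\frac{d_K}\nu\right)^2\quad\text{uniformly in }K,
\qquad\text{and}\qquad
\frac{c_k}{h_k}=(1+o(1))\left(\frac d\nu\right)^4. \tag{10}
$$

*Proof.* Since $\nu\le k$, we may assume $k\ge2$. Rescale $\sigma$ so that $\tau=1$. Let $N$ be a sum of independent Bernoulli variables with means $\lambda_i$, and put $\psi(x)=\log\mathbb E e^{x(N-k)}$. Then

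$$
e_k(\sigma)\,e^{kx}\prod_la_l(e^x)=\mathbb P(N=k)\,e^{-\psi(x)}.
$$

Substituting $s=e^x$ and $t=e^y$ in (8) gives

$$
\frac{p_K}{q_K}=\frac{\mathbb P(N=k)}4\iint_{\mathbb R^2}T_K(e^x,e^y)\left|\sinh\frac{x-y}2\right|e^{-(\psi(x)+\psi(y))/2}\,dx\,dy. \tag{11}
$$

We have $\psi(0)=\psi'(0)=0$ and

$$
a_i(e^x)=\frac{1-\lambda_i}{1-\lambda_i+\lambda_ie^x},\qquad
\psi''(x)=\sum_i\frac{\lambda_i(1-\lambda_i)e^x}{(1-\lambda_i+\lambda_ie^x)^2}.
$$

Each number $1-\lambda_i+\lambda_ie^x$ lies between $1$ and $e^x$. Hence $a_i(e^x)/a_i(1)$ and $\psi''(x)/\nu$ both lie in $[e^{-|x|},e^{|x|}]$. The integral in (11) is therefore between $T_K(1,1)\Theta_-$ and $T_K(1,1)\Theta_+$, where

$$
\Theta_\pm=\iint\left|\sinh\frac{x-y}2\right|e^{-(\psi(x)+\psi(y))/2\pm(|x|+|y|)}\,dx\,dy.
$$

These two numbers do not depend on $K$.

Substitute $(x,y)=(z,z')/\sqrt\nu$. The bounds on $\psi''$ show that $\psi(z/\sqrt\nu)\to z^2/2$ and that $\psi(z/\sqrt\nu)\ge|z|-1$ for $\nu\ge1$. For $\nu\ge36$, the integrand of $\nu^{3/2}\Theta_\pm$ is thus at most $|z-z'|\,e^{1-(|z|+|z'|)/4}$. Dominated convergence yields

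$$
\nu^{3/2}\Theta_\pm\longrightarrow\frac12\iint|z-z'|\,e^{-(z^2+z'^2)/4}\,dz\,dz'=4\sqrt{2\pi}.
$$

By Lemma 2.10, $p_K/q_K=(1+o(1))\,T_K(1,1)/\nu^2$ uniformly in $K$. Moreover,

$$
d_K^2-d_K\le T_K(1,1)\le d_K^2,\qquad
2d_K=\sum_{i\in K}(1-\lambda_i)+\sum_{i\notin K}\lambda_i\ge\nu.
$$

This proves the first assertion.

For the second, put $\widetilde q_K=\sigma_K^2/e_k(\sigma^2)$. Lemma 2.1 gives

$$
\frac{c_k}{h_k}=\sum_K\widetilde q_K\left(\frac{p_K}{q_K}\right)^2=\frac{1+o(1)}{\nu^4}\sum_K\widetilde q_K\,d_K^4. \tag{12}
$$

Form a random set $L$ by including each $i$ independently with probability $\rho_i$. Conditioned on $|L|=k$, it has law $\widetilde q$. Let $\nu'=\sum_i\rho_i(1-\rho_i)$. Since $\sum_i\rho_i=\sum_i\lambda_i$,

$$
2d=\sum_i\big[\rho_i(1-\lambda_i)+\lambda_i(1-\rho_i)\big]\ge\max(\nu,\nu').
$$

Before conditioning, $d_L$ is a sum of independent variables in $[0,1]$, with mean $d$ and variance at most $\nu'$. Its fourth central moment is at most $\nu'+3\nu'^2$. By Lemma 2.10,

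$$
\sum_K\widetilde q_K(d_K-d)^4\le\tfrac43\big(1+4\sqrt{\nu'}\big)\big(\nu'+3\nu'^2\big)=O(d^{5/2}).
$$

Since $d\to\infty$, Minkowski's inequality gives $\sum_K\widetilde q_Kd_K^4=(1+o(1))d^4$. Substitution in (12) completes the proof. ∎

Thus the correction is obtained by solving two scalar equations. The theorem places no restriction on the condition number or on the ratio $k/r$.

## 3 Consequences for low-rank approximation

### 3.1 The residual angle in cross approximation

It is suggested in [1] that little is lost in (1) under rapid decay. For random singular vectors, we can specify the decay that is needed. Define

$$
\kappa_k=\Big(\sum_{i\le k}\sigma_i^{-1}\Big)\Big(\sum_{j>k}\sigma_j\Big).
$$

Up to normalization, this is the squared Frobenius singular value ratio of $\Sigma^{1/2}$ from [9].

**Corollary 3.1.** *Let $U$ and $V$ be independent and uniformly distributed among matrices with $r$ orthonormal columns. Fix pivot tuples $I,J$ of length $k-1$ and indices $i\notin I$, $j\notin J$. Then $\mathbb E(E_{ij}/B_{ij})^2=c_k$, and*

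$$
\frac{e^{-4\sqrt{\kappa_k}}}{16}\le\frac{h_k}{16}<c_k\le h_k\le\frac1{1+\kappa_k}. \tag{13}
$$

*For an infinite positive nonincreasing sequence $(\sigma_l)$, the numbers $c_k(\sigma_1,\dots,\sigma_r)$ are bounded away from zero over all $1\le k<r$ if and only if there is an integer $w\ge1$ such that $\sigma_{l+w}\le\sigma_l/2$ for every $l$.*

*Proof.* The rows of $U$ indexed by $I\cup\{i\}$ almost surely span a $k$-dimensional subspace. This subspace is uniformly distributed, by the right orthogonal invariance of $U$. The same holds independently for $V$, and $A(I,J)$ is almost surely nonsingular. Since a squared cosine depends only on the two spans, (1) gives $\mathbb E(E_{ij}/B_{ij})^2=c_k$.

The largest entry of $q$ is $q_{[k]}$, so $q_{[k]}^2\le h_k\le q_{[k]}$. By (5) and the inequality $e_j\le e_1^j/j!$,

$$
1+\kappa_k\le\frac1{q_{[k]}}\le\sum_j\frac{\kappa_k^j}{(j!)^2}\le e^{2\sqrt{\kappa_k}}.
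$$

Together with Theorem 2.9, this proves (13).

It follows that the $c_k$ are bounded away from zero exactly when the $\kappa_k$ are bounded. The halving condition gives $\sum_{l\le k}\sigma_k/\sigma_l\le2w$ and $\sum_{l>k}\sigma_l/\sigma_k\le2w$, so $\kappa_k\le4w^2$. Conversely, suppose $\kappa_k\le C$ for all $k<r$. Taking $k=l$ and $r=l+w$ gives $w\sigma_{l+w}/\sigma_l\le C$, so any integer $w\ge2C$ suffices. ∎

The corollary also covers random pivots chosen independently of $U$ and $V$. It makes no assertion about greedy pivots, which depend on the singular vectors.

### 3.2 Randomized subspace iteration

The same comparison measures how much of a dominant singular subspace is captured by a Gaussian sketch.

**Corollary 3.2.** *Let $A$ be a fixed matrix of rank $r$, let $1\le j\le k<r$, and let $t\ge0$ be an integer. For a standard Gaussian $\Omega\in\mathbb R^{m\times k}$, let $\theta_1,\dots,\theta_j$ be the principal angles between the ranges of $U(:,[j])$ and $(AA^\top)^tA\Omega$. Put $\mu_i=\sigma_i^{4t+2}$ and*

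$$
\Lambda=\frac{\mu_1\cdots\mu_j\;e_{k-j}(\mu_{j+1},\dots,\mu_r)}{e_k(\mu_1,\dots,\mu_r)}.
$$

*Then*

$$
\frac\Lambda4<\mathbb E\prod_{i=1}^j\cos^2\theta_i\le\Lambda.
$$

*Proof.* In the basis $U$, the sampled subspace is the range of $D_\mu^{1/2}X$, where $X=V^\top\Omega$ is standard Gaussian. Let $Q$ be an orthonormal basis for it, and put $\Pi=QQ^\top$. Comparing coefficients of $z_1\cdots z_j$ in

$$
\det(\mathbb I+D_z\Pi)=\det\big(Q^\top(\mathbb I+D_z)Q\big)=\sum_K\det Q(K,:)^2\prod_{i\in K}(1+z_i)
$$

gives

$$
\prod_{i=1}^j\cos^2\theta_i=\det\Pi([j],[j])=\sum_{K\supseteq[j]}\det Q(K,:)^2.
$$

With $p$ and $q$ formed from the weights $\mu$, the expectation is $\sum_{K\supseteq[j]}p_K$, while $\Lambda=\sum_{K\supseteq[j]}q_K$. Theorem 2.5 gives the lower bound. The indicator of $K\supseteq[j]$ is nonincreasing, so (9) gives the upper bound. ∎

No spectral gap or oversampling is required, and the factor four does not grow with the number of angles.

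## 4 Examples and sharpness

We now evaluate the formulas for several families of spectra. All values in this section are obtained analytically.

### 4.1 Two-level spectra

**Proposition 4.1.** *Fix $0<\theta\le1$ and let $r=2k$. Suppose the first $k$ singular values equal $1$ and the others equal $\theta^2$. As $k\to\infty$,*

$$
\frac{p_{[k]}}{q_{[k]}}\longrightarrow\frac{(1+\theta)^2}4,\qquad
\frac{c_k}{h_k}\longrightarrow\left(\frac{(1+\theta)^2}{2(1+\theta^2)}\right)^4.
$$

*Consequently, the constants in Theorems 2.5 and 2.9 and in Corollaries 2.6 and 3.2 are optimal.*

*Proof.* Here $\tau=\theta^{-1}$ and $\tau'=\theta^{-2}$. On the two blocks, $\lambda_i$ equals $1/(1+\theta)$ and $\theta/(1+\theta)$, while $\rho_i$ equals $1/(1+\theta^2)$ and $\theta^2/(1+\theta^2)$. Hence

$$
\nu=\frac{2k\theta}{(1+\theta)^2},\qquad d_{[k]}=\frac{k\theta}{1+\theta},\qquad d=\frac{k\theta}{1+\theta^2}.
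$$

Theorem 2.11 gives the two limits, which tend to $1/4$ and $1/16$ as $\theta\to0$. For Corollary 2.6, take $B=\Sigma$ and let $M$ be the projection onto the first $k$ coordinates. For Corollary 3.2, take $j=k$ and give $\mu$ the two-level form. The upper constants are attained by flat spectra. ∎

The same calculation shows that $p_K/q_K\to(1+\theta)^2/(4\theta^2)$ for $K=\{k+1,\dots,2k\}$. This is unbounded as $\theta\to0$, so Theorem 2.5 has no coordinatewise converse.

### 4.2 Slow, geometric, and algebraic decay

**Large stable rank.** Suppose $k\to\infty$ and $k\sigma_1/\sum_i\sigma_i\to0$. Since $\lambda_i\ge\lambda_1\sigma_i/\sigma_1$, we have $\lambda_1\le k\sigma_1/\sum_i\sigma_i\to0$. Both $\nu$ and $d$ lie in $[(1-\lambda_1)k,\,k]$, so $c_k/h_k\to1$. This agrees with the numerical observation in [1].

**Geometric decay.** Let $r=2k$ and $\sigma_i=e^{-i/w}$, where $w\to\infty$ and $k/w\to\infty$. Put $s_i=(i-k-\frac12)/w$. By symmetry, $\lambda_i=1/(1+e^{s_i})$ and $\rho_i=1/(1+e^{2s_i})$. Riemann sums give

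$$
\frac\nu w\to\int_0^\infty\frac{dt}{(1+t)^2}=1,\qquad
\frac dw\to\int_0^\infty\frac{dt}{(1+t)(1+t^2)}=\frac\pi4.
$$

Therefore

$$
\frac{c_k}{h_k}\longrightarrow\left(\frac\pi4\right)^4\approx0.38.
$$

The model is not asymptotically exact here, although the ratio of consecutive singular values tends to one.

**Algebraic decay.** Let $\sigma_i=i^{-2}$, and let $r\to\infty$ with $k$ fixed. The product expansions of $\sin z$ and $\sin z\,\sinh z$ give

$$
e_k(\sigma)\to\frac{\pi^{2k}}{(2k+1)!},\qquad
e_k(\sigma^2)\to\frac{2^{2k+1}\pi^{4k}}{(4k+2)!},\qquad
h_k\to\frac{2^{2k+1}}{\binom{4k+2}{2k+1}}.
$$

For large $k$, the last expression is asymptotic to $\sqrt{\pi k/2}\,4^{-k}$. In the setting of Corollary 3.1, with $r$ sufficiently large, the root mean square of $E_{ij}/B_{ij}$ thus has order $k^{1/4}2^{-k}$. For this spectrum, discarding the angle loses an exponential factor.

## 5 Conclusion

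The independent-coordinate model predicts the mean squared cosine between random blades within a factor of $16$ for every spectrum, and it always errs on the high side. The constant is the square of a sharp factor of four that holds coordinate by coordinate. When the variance parameter $\nu$ diverges, the remaining discrepancy is $(d/\nu)^4$.

Two questions are left open. The extremal examples require $k\to\infty$, so the best constants for a fixed grade are not determined here. The application to cross approximation also assumes pivots chosen independently of the singular vectors. Extending it to greedy or weighted-mass pivoting would require control of the bias that those rules introduce into the selected subspaces.
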